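# The Strong Drop Theorem for Unbounded Sets and in Locally Convex Spaces of Countable Tightness

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Our starting point is the strong drop theorem of Georgiev [10, Theorem 1.2]. Let $B$ be a closed, bounded, convex subset of a Banach space, and let $A$ be a nonempty closed set with $d(A,B)>0$. By a theorem of Daneš [5, 6], some $a\in A$ is the only point of $A$ in the drop $D(a,B)=\operatorname{co}(\{a\}\cup B)$. Georgiev found $a$ with the further property that $x_n\to a$ for every sequence in $D(a,B)$ with $d(x_n,A)\to0$. We call such a point a *strong drop point*. His proof applies the theorem of Daneš to an $\varepsilon$-neighbourhood of $B$. He also obtained strong forms of the lemma of Phelps [15] and of Ekeland's principle.

The strong principles were studied further by Turinici [21], by Suzuki [19, 20], who related their exact localization to compactness and reflexivity, by Cobzaş [4] in quasi-pseudometric spaces, and by Espínola and Nicolae [8] in geodesic spaces. In locally convex spaces the ordinary drop theorem for bounded $B$, and the related ordinary principles, are treated in [3, 11, 16, 17]. Unbounded sets occur in the theory of the drop property [18, 13], where $A$ is only required to be disjoint from $B$. That property is much more restrictive: for an unbounded subset of a Banach space it forces reflexivity (see [14]).

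Here we remove two hypotheses from Georgiev's theorem, the boundedness of $B$ and the norm, and determine what has to replace them. Say that the strong drop theorem holds for a nonempty closed convex set $B$ if every nonempty closed set that misses some $B+U$, with $U$ a neighbourhood of $0$, has a strong drop point. We prove the following.

* In a Fréchet space the strong drop theorem holds for $B$ if and only if all slices of $B$ are bounded.
* In a quasi-complete locally convex space of countable tightness it holds for $B$ if and only if either all slices of $B$ are compact, or all slices are bounded and every closed subset of the space is a Baire space.

As far as we know, the first assertion is new already for unbounded sets in a Hilbert space, and for bounded sets in non-normable Fréchet spaces. The enlargement of $B$ fails in both situations (Remark 4.2 and Example 4.3). The second assertion shows that the strong and the ordinary drop theorems, which are equivalent in Banach spaces [10], are different statements in general. We claim no characterization for spaces of uncountable tightness.

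Section 1 contains the statements, including a strong Phelps lemma and, in Fréchet spaces, a strong Ekeland principle. Section 2 proves the existence assertions and Section 3 their converses. Section 4 treats quasi-complete (LF)-spaces and gives an example.

We note the sources of some ideas. Passing to almost maximal elements of a conical order is the method of Bishop and Phelps (see [15]). Sequences with $x_{k+1}\in D(x_k,B)$ are the streams of Rolewicz [18], and slices were used to study them in [13]. Conditions close to boundedness of all slices appear in [9, 7]. Our trees are modelled on Hurewicz's construction of closed copies of the rationals [12].

## 1. THE STATEMENTS

All spaces are real, Hausdorff and locally convex. We write $\mathcal U(E)$ for the family of open, convex, symmetric neighbourhoods of $0$ in $E$. The space $E$ is called:

* *quasi-complete* if its closed bounded subsets are complete;
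* *locally complete* if a sequence $(x_k)$ converges whenever $x_j-x_k\in\varepsilon_kC$ for all $j\ge k$, with $C$ bounded and $\varepsilon_k\to0$;
* *of countable tightness* if each point of the closure of a set lies in the closure of a countable subset of that set;
* *hereditarily Baire* if each closed subset is a Baire space.

Quasi-complete spaces are locally complete. Fréchet spaces have all four properties.

Let $B\subset E$ be nonempty, closed and convex. Denote by $\overline D(a,B)$ the closure of $D(a,B)$. A *slice* of $B$ is a set
$$S(B,l,\alpha)=\{b\in B: l(b)\ge\sup l(B)-\alpha\},$$
where $\alpha>0$ and $l\in E^*\setminus\{0\}$ is bounded above on $B$. A set $A$ is *apart from* $B$ if $A\cap(B+U)=\emptyset$ for some $U\in\mathcal U(E)$.

A point $a\in A$ is a *drop point* if $A\cap D(a,B)=\{a\}$. It is a *strong drop point* if $x_i\to a$ for all nets $x_i\in D(a,B)$, $y_i\in A$ with $x_i-y_i\to0$. Constant nets show that a strong drop point is a drop point. In metrizable spaces sequences suffice, so in Banach spaces this is the notion of the Introduction.

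**Theorem 1.1** (Drop theorem for unbounded sets). *Let $E$ be locally complete and let $B\subset E$ be nonempty, closed and convex. Every nonempty closed set apart from $B$ has a drop point if and only if all slices of $B$ are bounded. In that case, for every such set $A$ and every $s\in A$, there is $a\in A\cap\overline D(s,B)$ with $A\cap\overline D(a,B)=\{a\}$.*

**Theorem 1.2** (Strong drop theorem). *Let $E$ be quasi-complete and of countable tightness, and let $B\subset E$ be nonempty, closed and convex. The following are equivalent.*

(a) *Every nonempty closed set apart from $B$ has a strong drop point.*

(b) *For every closed set $A$ apart from $B$, every $s\in A$ and every $W\in\mathcal U(E)$, the set $A$ has a strong drop point in $D(s,B)+W$.*

(c) *Either all slices of $B$ are compact, or all slices of $B$ are bounded and $E$ is hereditarily Baire.*

**Corollary 1.3.** *In a Fréchet space, each of* (a) *and* (b) *is equivalent to the boundedness of all slices of $B$.*

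**Remark 1.4.** If $B$ is bounded, the point in (b) can be found in $D(s,B+W)$, which is the localization of [10]. This is clear if $s$ is a strong drop point. Otherwise, since $B$ is bounded, there are $t_0>0$ and nets $t_i\in[t_0,1]$, $b_i\in B$, $y_i\in A$ with $(1-t_i)s+t_ib_i-y_i\to0$. So $A$ contains a point $s'=(1-t)s+t(b+e)$ with $t\in[t_0,1]$, $b\in B$ and $e\in\frac12W$. Then $D(s',B)+\frac{t}{2}W\subset D(s,B+W)$, and we apply (b) to $s'$ and $\frac t2W$.

The same method gives the two companion results.

**Theorem 1.5** (Strong Phelps lemma). *Let $E$ be locally complete, hereditarily Baire and of countable tightness. Let $B\subset E$ be nonempty, closed, bounded and convex, with $0\notin B$, and put $K=\mathbb R_+B$. Let $A$ be closed, $z\in A$, $W\in\mathcal U(E)$, and suppose that $(z+K)\cap(A+W)$ is bounded. Then there is $a\in A\cap(z+K+W)$ such that $x_i\to a$ for all nets $x_i\in a+K$, $y_i\in A$ with $x_i-y_i\to0$.*

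In vector optimization such points are called strictly efficient (see [1]).

**Theorem 1.6** (Strong Ekeland principle). *Let $E$ be a Fréchet space, let $C\ni0$ be a closed, bounded, convex subset, and put $\mu(x)=\inf\{t>0:x\in tC\}\in[0,\infty]$. Let $f:E\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below, with $f(x_0)<\infty$. For every $\delta>0$ and $W\in\mathcal U(E)$ there are $a\in E$ and $a'\in a+W$ such that:*

1. $f(a)+\mu(a'-x_0)<f(x_0)+\delta$;
2. *$\mu(x_n-a)\to0$, and hence $x_n\to a$, whenever $x_n-y_n\to0$ and $\limsup_n\,[f(y_n)+\mu(x_n-a)]\le f(a)$.*

## 2. THE IMPLICATIONS

We prove an abstract result on cones, Lemma 2.2, and derive all the existence assertions from it.

Let $\Sigma$ be the set of finite sequences of positive integers, including the empty one. We write $|\sigma|$ for the length of $\sigma$, $\sigma n$ for $\sigma$ followed by $n$, and $\tau\succeq\sigma$ if $\tau$ extends or equals $\sigma$. For $\beta\in\mathbb N^{\mathbb N}$, the initial segment of length $k$ is $\beta|k$.

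Countable tightness will be used in the following form: a point in the closure of a set $T$ is a cluster point of a sequence in $T$. To see this, list a suitable countable subset of $T$, repeating each element infinitely often.

**Lemma 2.1.** *Let $Y$ be hereditarily Baire, and let $(q_\sigma)_{\sigma\in\Sigma}$ be points of $Y$ such that each $q_\sigma$ is a cluster point of $(q_{\sigma n})_n$. If $Y\ne\{0\}$, assume that some nonzero $\varphi\in Y^*$ is bounded on these points. Then there are $\beta\in\mathbb N^{\mathbb N}$ and $q\in Y$ such that*
$$q\in\overline{\{q_\tau:\tau\succeq\beta|k\}}\quad\text{for every }k.$$

*Proof.* We may assume $Y\neq\{0\}$. Write $Y=H\times\mathbb R$ with $H=\ker\varphi$, and $q_\sigma=(h_\sigma,r_\sigma)$. The numbers $r_\sigma$ are bounded.

Choose inductively open intervals $I_\sigma$ and points $c_\sigma\in I_\sigma$ such that the intervals $I_{\sigma n}$, $n\in\mathbb N$, are pairwise disjoint subsets of $I_\sigma\setminus\{c_\sigma\}$, and $c_{\sigma n}\to c_\sigma$. Then $c_\tau\in I_\sigma$ if and only if $\tau\succeq\sigma$.

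Put $p_\sigma=(h_\sigma,c_\sigma)$, and let $F$ be the closure of $\{p_\sigma:\sigma\in\Sigma\}$. Each $p_\sigma$ is a cluster point of $(p_{\sigma n})_n$. The relatively open set
$$G_k=F\cap\Big(H\times\bigcup_{|\sigma|=k}I_\sigma\Big)$$
contains all $p_\tau$ with $|\tau|\ge k$. By downward induction on $|\tau|$, its closure contains the remaining $p_\tau$ as well. So $G_k$ is dense in the Baire space $F$, and there is a point $(h,c)\in\bigcap_kG_k$.

By disjointness of the intervals, there is $\beta$ with $c\in I_{\beta|k}$ for all $k$. Since $(h,c)\in F$, the set $\{r_\tau:\tau\succeq\beta|k,\ h_\tau\in V\}$ is nonempty for every $k$ and every neighbourhood $V$ of $h$. These sets form a filter base of bounded subsets of $\mathbb R$. Take a cluster point $r$ of this filter base and put $q=(h,r)$. ∎

Let $K$ be a closed convex cone in a space $X$. A sequence $(z_k)$ is *increasing* if $z_{k+1}-z_k\in K$ for all $k$. We call $L\in X^*$ a *gauge* for $K$ if $L\ge0$ on $K$ and
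$$K[L]=\{u\in K:L(u)\le1\}$$
is bounded. Then $u\in L(u)K[L]$ for every $u\in K$. Consequently, a net in $K$ along which $L$ tends to $0$ converges to $0$. If $X$ is locally complete, it also follows that every bounded increasing sequence converges.

**Lemma 2.2.** *Let $X$ be locally complete, $K\subset X$ a closed convex cone with gauge $L$, $Z\subset X$ a closed set and $z_0\in Z$. Let $Y$ be a linear subspace of $X$ which is hereditarily Baire and of countable tightness, and let $W\in\mathcal U(Y)$. For $z\in Z$ put*
$$\rho(z)=\inf_{U\in\mathcal U(Y)}\ \sup\{L(v):v\in K,\ z+v\in Z+U\}\in[0,\infty].$$
*If every increasing sequence in $Z+W$ starting at $z_0$ is bounded, then $\rho(z)=0$ for some $z\in Z\cap(z_0+K+W)$.*

The case $Y=W=\{0\}$ is allowed. There $\rho(z)=0$ means that $Z\cap(z+K)=\{z\}$.

*Proof.* If $Y\ne\{0\}$, shrink $W$ so that a nonzero $\varphi\in Y^*$ is bounded on it. Suppose that $\rho>0$ on $Z\cap(z_0+K+W)$.

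We construct $u_\sigma\in K$, $q_\sigma\in Y$, $U_\sigma\in\mathcal U(Y)$ and open sets $O_\sigma\subset Y$, with $u_\emptyset=q_\emptyset=0$, such that $z_\sigma:=z_0+u_\sigma+q_\sigma$ belongs to $Z$ and:

1. $q_\sigma\in O_\sigma\subset q_\sigma+U_\sigma$ and $O_{\sigma n}\subset O_\sigma\subset\frac12W$;
2. $L(v)\le2\rho(z_\sigma)$ whenever $v\in K$ and $z_\sigma+v\in Z+3U_\sigma$;
3. $u_{\sigma n}-u_\sigma\in K$ and $L(u_{\sigma n}-u_\sigma)>\frac12\min\{1,\rho(z_\sigma)\}$;
4. $q_\sigma$ is a cluster point of $(q_{\sigma n})_n$.

Suppose that $u_\sigma$ and $q_\sigma\in O'$ are given, where $O'$ is the open set attached to the predecessor of $\sigma$, or $O'=\frac12W$ if $\sigma=\emptyset$. Then $\rho(z_\sigma)>0$, so there is $U_\sigma$ satisfying (2). Put $O_\sigma=O'\cap(q_\sigma+U_\sigma)$.

Let $T$ be the set of those $e\in O_\sigma-q_\sigma$ for which $z_\sigma+v+e\in Z$ for some $v\in K$ with $L(v)>\frac12\min\{1,\rho(z_\sigma)\}$. By the definition of $\rho$ we have $0\in\overline T$. Take a sequence $(e_n)$ in $T$ having $0$ as a cluster point, with corresponding vectors $v_n$. Put $q_{\sigma n}=q_\sigma+e_n$ and $u_{\sigma n}=u_\sigma+v_n$. This completes the construction.

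Let $\beta$ and $q$ be given by Lemma 2.1, and write $\sigma_k=\beta|k$. The sequence $z_0+u_{\sigma_k}=z_{\sigma_k}-q_{\sigma_k}$ is increasing, lies in $Z+W$ and starts at $z_0$. Hence $u_{\sigma_k}$ converges to some $u\in K$, and $u-u_{\sigma_k}\in K$ for every $k$. By (3),
$$\rho(z_{\sigma_k})\to0. \tag{2.1}$$

For $\tau\succeq\sigma$, condition (1) gives
$$z_\sigma+(u_\tau-u_\sigma)=z_\tau-(q_\tau-q_\sigma)\in Z+U_\sigma .$$
So (2) yields
$$L(u_\tau-u_\sigma)\le2\rho(z_\sigma). \tag{2.2}$$

For each $k$ and each $V\in\mathcal U(Y)$ choose $\tau=\tau(k,V)\succeq\sigma_k$ with $q_\tau\in q+V$. By (2.1) and (2.2), $u_\tau-u_{\sigma_k}\to0$ along this net. Therefore $z_\tau\to z:=z_0+u+q$, and $z\in Z$. Moreover, for every $k$,
$$q\in\overline{O_{\sigma_k}}\subset W\cap(q_{\sigma_k}+2U_{\sigma_k}),$$
the closure being taken in $Y$. In particular $z\in z_0+K+W$.

Finally, let $v\in K$ and $z+v\in Z+U_{\sigma_k}$. Then
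$$z_{\sigma_k}+(u-u_{\sigma_k}+v)=z+v-(q-q_{\sigma_k})\in Z+3U_{\sigma_k}.$$
By (2), $L(v)\le L(u-u_{\sigma_k}+v)\le2\rho(z_{\sigma_k})$. Thus $\rho(z)\le2\rho(z_{\sigma_k})$ for every $k$. By (2.1), $\rho(z)=0$, a contradiction. ∎

**Proposition 2.3.** *Lemma 2.2 implies the strong Phelps lemma (Theorem 1.5).*

*Proof.* Choose $L\in E^*$ with $L\ge1$ on $B$. The cone $K$ is closed. Indeed, if $t_ib_i\to u$ with $t_i\ge0$ and $b_i\in B$, then $t_i\le L(t_ib_i)$, so a subnet of $(t_i)$ converges to some $t\geq0$. If $t=0$ then $u=0$, and if $t>0$ then $u/t\in B$. Since $K[L]\subset[0,1]B$, the functional $L$ is a gauge.

Lemma 2.2, with $X=Y=E$, $Z=A$ and $z_0=z$, gives $a\in A\cap(z+K+W)$ with $\rho(a)=0$. For nets as in the theorem we get $L(x_i-a)\to0$, hence $x_i\to a$. ∎

**Proposition 2.4.** *The strong Phelps lemma implies the strong Ekeland principle (Theorem 1.6).*

*Proof.* Apply Theorem 1.5 in the Fréchet space $E\times\mathbb R$, with $B=C\times\{-1\}$, $A=\operatorname{epi}f$, $z=(x_0,f(x_0))$ and the neighbourhood $W\times(-\delta,\delta)$. Its boundedness hypothesis holds because $C$ is bounded and $f$ is bounded below. We obtain a point
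$$(a,\alpha)=(x_0+tc+e,\ f(x_0)-t+\eta)\in A,\qquad t\ge0,\ c\in C,\ e\in W,\ |\eta|<\delta.$$
Since $0\in C$, the point $(a,f(a))$ lies in $A\cap((a,\alpha)+K)$, so $\alpha=f(a)$. Assertion (1) follows with $a'=x_0+tc$.

In assertion (2), the numbers $t_n=\mu(x_n-a)$ are eventually finite, and then $x_n-a\in t_nC$. The points
$$(x_n,\ f(a)-t_n)\in(a,f(a))+K,\qquad (y_n,\ \max\{f(y_n),f(a)-t_n\})\in A$$
have difference tending to $0$. Hence $t_n\to0$. ∎

We pass to drops. Until the end of this section, $E$ is locally complete, $B$ is a nonempty closed convex set with bounded slices, and $A$ is a nonempty closed set apart from $B$. Fix $W_0\in\mathcal U(E)$ with $(A+W_0)\cap(B+W_0)=\emptyset$. In $X=E\times\mathbb R$, where $E$ is identified with $E\times\{0\}$, define
$$K_0=\{t(b,1):t\ge0,\ b\in B\},\qquad K=\overline{K_0},$$
$$Z=\{\nu(a,1):\nu\ge1,\ a\in A\},\qquad G=\{\nu(x,1):\nu>0,\ x\in B+W_0\}.$$
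The set $Z$ is closed. The set $G$ is an open convex cone with $K\subset\overline G$. We therefore have
$$G+K\subset G,\qquad (Z+W_0)\cap G=\emptyset, \tag{2.3}$$
the second relation coming from the choice of $W_0$.

If $l\in E^*\setminus\{0\}$ and $m=\sup l(B)<\infty$, put $L_l(x,\nu)=(m+1)\nu-l(x)$. Such functionals $l$ exist because $B\ne E$.

**Lemma 2.5.**

(i) *Every $L_l$ is a gauge for $K$. If the slices of $B$ are compact, then $K[L_l]$ is compact.*

(ii) *Every increasing sequence in $X\setminus G$ starting at a point of $Z$ is bounded.*

(iii) *Let $s\in A$, and let $W\in\mathcal U(E)$ or $W=\{0\}$. If $\nu(a,1)\in Z\cap((s,1)+K+W)$, then $a\in\overline D(s,B)+W$.*

(iv) *For $z=\nu(a,1)\in Z$ there is $\kappa\ge\nu$ such that each $x\in D(a,B)\cap(A+W_0)$ satisfies $\nu'(x,1)\in z+K$ for some $\nu'\in[\nu,\kappa]$.*

*Proof.* (i) Clearly $L_l\ge0$ on $K$. Fix $b_0\in B$ with $l(b_0)\ge m-1$. For $b\in B$ put $h=m-l(b)\geq 0$. The point $b'=(b+hb_0)/(1+h)$ lies in $S=S(B,l,2)$, and
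$$\frac{(b,1)}{L_l(b,1)}=\frac{(b,1)}{1+h}=(b',1)-\frac h{1+h}(b_0,1).$$
So $\{u\in K_0:L_l(u)\le1\}$, and with it its closure $K[L_l]$, lies in the closure of
$$[0,1]\cdot\big((S\times\{1\})-[0,1](b_0,1)\big).$$
This set is bounded, and it is compact if $S$ is compact.

(ii) Let $(z_k)_{k\ge0}$ be such a sequence. If a convex combination $z$ of $z_0,\dots,z_n$ were in $G$, we would have $z_n\in z+K\subset G$. So the convex hull of the sequence misses the open convex cone $G$. By the Hahn–Banach theorem there is a continuous functional $\Lambda(x,\nu)=c\nu-l(x)$ which is positive on $G$ and satisfies $\Lambda(z_k)\le0$ for all $k$.

Here $l\ne0$, since otherwise $c>0$ and $\Lambda(z_0)>0$. As $l<c$ on $B+W_0$, we have $\sup l(B)<c$. After multiplication by a positive number we may assume that $\Lambda=L_l$. Now $z_k-z_0\in K$ and $L_l(z_k-z_0)\le-L_l(z_0)$, so (i) shows that the sequence is bounded.

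(iii) We have $\nu a=s+x+e$ with $(x,\nu-1)\in K$ and $e\in W$. The map $(x,r)\mapsto(s+x)/(1+r)$ is continuous for $r\ge0$ and sends $K_0$ into $D(s,B)$. So it sends $K$ into $\overline D(s,B)$, and $a\in\overline D(s,B)+e/\nu$.

(iv) Fix $b_0\in B$, let $p$ be the Minkowski functional of $W_0$, and put $\kappa=\nu p(a-b_0)$. Write $x=(1-t)a+tb$ with $t\in[0,1]$ and $b\in B$. The point $x$ is not in $B+W_0$, and it differs from $(1-t)b_0+tb\in B$ by $(1-t)(a-b_0)$. Hence $(1-t)p(a-b_0)\ge1$. Thus $\nu'=\nu/(1-t)$ lies in $[\nu,\kappa]$, and $\nu'(x,1)=z+t\nu'(b,1)$. ∎

Fix one of the gauges $L_l$ and call it $L$. Fix also $s\in A$ and put $z_0=(s,1)$. By (2.3) and Lemma 2.5(ii), the boundedness hypothesis of Lemma 2.2 holds for every $W\subset W_0$.

**Proposition 2.6.** *There is $a\in A\cap\overline D(s,B)$ with $A\cap\overline D(a,B)=\{a\}$. If the slices of $B$ are compact, $a$ is a strong drop point.*

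*Proof.* Lemma 2.2 with $Y=\{0\}$ gives $z=\nu(a,1)\in Z\cap(z_0+K)$ with $Z\cap(z+K)=\{z\}$. By Lemma 2.5(iii), $a\in\overline D(s,B)$.

Let $x\in A$ be the limit of a net $x_i\in D(a,B)$. By Lemma 2.5(iv), eventually $\nu_i(x_i,1)\in z+K$ with $\nu_i\in[\nu,\kappa]$. Passing to a subnet, we get $\nu'(x,1)\in Z\cap(z+K)$ for some $\nu'\in[\nu,\kappa]$. Thus $x=a$.

Now let the slices be compact. We claim that the closed set $P=\{v\in K:z+v\notin G\}$ is compact. By (2.3), $[0,1]P\subset P$. If $L$ were unbounded on $P$, the compact sets
$$\{u\in K:L(u)=1,\ ju\in P\},\qquad j=1,2,\dots,$$
would be nonempty and decreasing, so they would have a common point $u$. The sequence $(z+ju)_{j\ge0}$ would then contradict Lemma 2.5(ii). So $P$ lies in a multiple of $K[L]$, and the claim follows.

Let $x_i\in D(a,B)$, $y_i\in A$ and $x_i-y_i\to0$. Eventually $x_i\in A+W_0$, and Lemma 2.5(iv) gives $\nu_i(x_i,1)\in z+P$. So the net $(x_i)$ is eventually in the compact image of $z+P$ under $(x,r)\mapsto x/r$. All its cluster points lie in $A\cap\overline D(a,B)=\{a\}$. Hence $x_i\to a$. ∎

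**Proposition 2.7.** *If $E$ is hereditarily Baire and of countable tightness, then for every $W\in\mathcal U(E)$ the set $A$ has a strong drop point in $D(s,B)+W$.*

*Proof.* We may assume $W\subset W_0$. Lemma 2.2 with $Y=E$ gives $z=\nu(a,1)\in Z\cap(z_0+K+W)$ with $\rho(z)=0$. By Lemma 2.5(iii), and since $W$ is open,
$$a\in\overline D(s,B)+W=D(s,B)+W.$$

Let $x_i\in D(a,B)$, $y_i\in A$ and $x_i-y_i\to0$. By Lemma 2.5(iv), eventually $\nu_i(x_i,1)=z+v_i$ with $v_i\in K$ and $\nu_i\in[\nu,\kappa]$. The point $z+v_i$ differs from $\nu_i(y_i,1)\in Z$ by $\nu_i(x_i-y_i)\in E$, which tends to $0$. As $\rho(z)=0$, we get $L(v_i)\to0$, so $v_i\to0$. Thus $\nu_i(x_i,1)\to\nu(a,1)$, and $x_i\to a$. ∎

## 3. THE CONVERSE IMPLICATIONS

In this section $B$ is nonempty, closed and convex, $S=S(B,l,\alpha)$ is a slice, and $m=\sup l(B)$. We use twice the inequality
$$l\big((1-t)x+tb\big)-(m-\alpha)\ge(1-t)\big(l(x)-(m-\alpha)\big)\qquad(b\in S,\ 0\le t\le1). \tag{3.1}$$

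**Proposition 3.1.** *If $S$ is unbounded, some nonempty closed set apart from $B$ has no drop point.*

*Proof.* Let $p$ be a continuous seminorm which is unbounded on $S$. Take $x_0$ with $l(x_0)=m-\alpha+2(\alpha+1)$, and put $t_k=2^{-k-2}$ for $k\geq0$. Choose successively $b_k\in S$ so that $x_{k+1}=(1-t_k)x_k+t_kb_k$ satisfies $p(x_{k+1})>p(x_k)+1$.

The set $A=\{x_k:k\ge0\}$ is closed, because $p(x_k)\to\infty$. Since $\prod_k(1-t_k)\ge\frac12$, inequality (3.1) gives $l\ge m+1$ on $A$, so $A$ is apart from $B$. Finally, $x_{k+1}\in D(x_k,B)\setminus\{x_k\}$ for every $k$. ∎

**Proposition 3.2.** *Let $E$ be locally complete and of countable tightness, but not hereditarily Baire. If $S$ is bounded and not precompact, then some nonempty countable closed set apart from $B$ has no strong drop point.*

*Proof.* Some closed subset of $E$ has a nonempty relatively open meagre part. The closure $F$ of that part is meagre in itself. Write $F=\bigcup_{k\ge0}F_k$, with each $F_k$ closed and nowhere dense in $F$. After translating $F$ we may assume $0\in F$.

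There are a continuous seminorm $p\ge|l|$ and points $b_n\in S$ with $p(b_n-b_{n'})\ge1$ for $n\ne n'$. Choose $s$ with $l(s)=m-\alpha+2(\alpha+2)$. Put $C=D(s,S)$, and take $R\ge1$ with $p\le R$ on $C$. Define
$$\theta=\frac1{48R},\qquad t_k=\theta^{k+1},\qquad\lambda_k=\prod_{j=0}^{k-1}(1-t_j).$$
Then $\sum_{j\ge k}t_j\le2t_k$, and $\lambda_k$ decreases to some $\lambda\ge\frac12$.

*The construction.* Put $y_\emptyset=s$ and $y_{\sigma n}=(1-t_k)y_\sigma+t_kb_n$, where $k=|\sigma|$. These points lie in $C$. For $\tau\succeq\sigma$, the point $y_\tau$ is a convex combination of $y_\sigma$ and a point of $S$, the latter having weight $1-\lambda_{|\tau|}/\lambda_k\le2t_k$. Hence
$$y_\tau-y_\sigma\in2t_k(C-C)\qquad(\tau\succeq\sigma,\ |\sigma|=k). \tag{3.2}$$

Next choose points $w_\sigma\in F$, with $w_\emptyset=0$, and open sets $O_\sigma\subset E$ such that, for $k=|\sigma|$:

1. $w_\sigma\in O_\sigma\subset\{w:p(w-w_\sigma)<t_k/8\}$;
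2. $O_{\sigma n}\subset O_\sigma$ and $\overline{O_{\sigma n}}\cap F_k=\emptyset$;
3. $w_\sigma$ is a cluster point of $(w_{\sigma n})_n$.

This is possible because $w_\sigma$ lies in the closure of $(F\cap O_\sigma)\setminus F_k$. Countable tightness provides the points $w_{\sigma n}$ in that set, and regularity provides the sets $O_{\sigma n}$. Note that $p(w_\sigma)<1$ for all $\sigma$.

Put
$$a_\sigma=y_\sigma+\lambda_{|\sigma|}w_\sigma,\qquad A_\sigma=\{a_\tau:\tau\succeq\sigma\},\qquad A=A_\emptyset.$$
By (3.1), $l(y_\sigma)\ge m+2$. So $l\ge m+1$ on $A$, and $A$ is apart from $B$.

*No point of $A$ is a strong drop point.* For $k=|\sigma|$, the points $x_n=(1-t_k)a_\sigma+t_kb_n$ of $D(a_\sigma,B)$ satisfy
$$a_{\sigma n}-x_n=\lambda_{k+1}(w_{\sigma n}-w_\sigma),\qquad l(a_\sigma-x_n)\ge t_k.$$
By (3), $a_{\sigma n}-x_n\to0$ along a subnet. Along that subnet $x_n$ does not converge to $a_\sigma$.

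*The set $A$ is closed.* Let $|\sigma|=k$ and $\tau\succeq\sigma n$. We have
$$a_\tau-y_{\sigma n}-\lambda w_\sigma=(y_\tau-y_{\sigma n})+\lambda_{|\tau|}(w_\tau-w_\sigma)+(\lambda_{|\tau|}-\lambda)w_\sigma .$$
By (3.2), (1) and (2), the value of $p$ at this vector is at most
$$4Rt_{k+1}+\frac{t_k}8+2t_{k+1}\le\frac{t_k}4.$$
On the other hand, $p(y_{\sigma n}-y_{\sigma n'})\ge t_k$ for $n\ne n'$. So the sets $A_{\sigma n}$, $n\in\mathbb N$, are at mutual $p$-distance at least $t_k/2$. Therefore
$$\overline{A_\sigma}=\{a_\sigma\}\cup\bigcup_n\overline{A_{\sigma n}}.$$

Suppose that $a\in\overline A\setminus A$. The last formula gives $\beta\in\mathbb N^{\mathbb N}$ with $a\in\overline{A_{\beta|k}}$ for every $k$. By (3.2) and local completeness, $y_{\beta|k}$ converges to some $y$. For each $k$ and each $V\in\mathcal U(E)$ choose $\tau=\tau(k,V)\succeq\beta|k$ with $a_\tau\in a+V$.

Along this net $a_\tau\to a$, $\lambda_{|\tau|}\to\lambda$ and, by (3.2), $y_\tau\to y$. Hence $w_\tau\to w:=(a-y)/\lambda$. The point $w$ belongs to $F$ and to every $\overline{O_{\beta|k}}$. By (2) it belongs to no $F_k$, a contradiction. ∎

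*Proof of Theorems 1.1 and 1.2.* Theorem 1.1 follows from Propositions 2.6 and 3.1.

In Theorem 1.2, the implication (c) ⇒ (b) follows from Propositions 2.6 and 2.7, and (b) ⇒ (a) is immediate. Assume (a). By Proposition 3.1 all slices of $B$ are bounded, hence complete. If $E$ is not hereditarily Baire, Proposition 3.2 shows that they are precompact, hence compact. This is (c). ∎

## 4. APPLICATIONS OF THE STRONG DROP THEOREM

An (LF)-space is a Hausdorff locally convex inductive limit of an increasing sequence of Fréchet spaces $E_n$ with continuous inclusions.

**Theorem 4.1.** *Let $E$ be a quasi-complete (LF)-space which is not a Fréchet space. The strong drop theorem holds for a nonempty closed convex set $B\subset E$ if and only if all slices of $B$ are compact.*

*Consequently, in a quasi-complete (LF)-space it holds for all nonempty closed bounded convex sets if and only if the space is a Fréchet space or all its bounded sets are relatively compact.*

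*Proof.* If $E$ were a Baire space, some $E_n$ would be nonmeagre in $E$. The open mapping theorem would then give $E=E_n$ topologically. So $E$ is not hereditarily Baire.

Countable tightness of $E$ is known [2], and we recall the short argument. Let $(U^n_j)_j$ be a base of convex neighbourhoods of $0$ in $E_n$, and let $0\in\overline T$. Select one point of $T$ from each of the countably many sets $U^1_{j_1}+\dots+U^k_{j_k}$ that meets $T$. Given $U\in\mathcal U(E)$, choose $j_n$ with $U^n_{j_n}\subset2^{-n}U$. The set $\bigcup_k(U^1_{j_1}+\dots+U^k_{j_k})$ is a neighbourhood of $0$ contained in $U$, so it meets $T$. Hence $U$ contains a selected point.

The first assertion now follows from Theorem 1.2. For the second, use also Corollary 1.3 and the fact that a bounded set $B$ is one of its own slices. ∎

For instance, the strong drop theorem holds for every nonempty closed bounded convex set in the space $\mathcal D(\Omega)$ of test functions. Now consider the complete (LF)-space of compactly supported square-integrable functions on $\mathbb R$, and let $B$ be the unit ball of $L^2[0,1]$. The ordinary drop theorem holds for this $B$ by Theorem 1.1, while the strong one fails.

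We finish by showing that Corollary 1.3 cannot be obtained by enlarging $B$.

**Remark 4.2.** Every slice of a convex set with nonempty interior has nonempty interior. In a non-normable space such a slice is unbounded. By Proposition 3.1, in such a space even the ordinary drop theorem fails for every enlargement $\overline{B+W}\ne E$.

**Example 4.3.** In the Hilbert space $\ell_2\times\mathbb R$, let $P=\{(x,t):t\ge\|x\|^2\}$ and $b_n=(ne_n,n)$, where $(e_n)$ is the standard basis. Let $B$ be the closed convex hull of $P\cup\{b_n:n\in\mathbb N\}$.

A nonzero functional which is bounded above on $B$ is a positive multiple of some $l(x,t)=\langle g,x\rangle-t$ with $g\in\ell_2$. The continuous convex function $l+\frac14\|\cdot\|$ is bounded above on $P$. It is also bounded above on the points $b_n$, because $g_n\to0$. So it is bounded above on $B$, and all slices of $B$ are bounded. Corollary 1.3 therefore applies to $B$.

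Put $s=(0,-3)$, $y_n=(e_n,-2)$ and $A=\{s\}\cup\{y_n:n\in\mathbb N\}$. This set is closed, and $d(A,B)\ge2$. Let $B_1=\{z:d(z,B)\le1\}$.

The functional $l_n(x,t)=\langle e_n,x\rangle-t$ is at most $\frac14$ on $B$, so it is at most $\frac14+\sqrt2<3$ on $B_1$. Since $l_n(s)=l_n(y_n)=3$, we get
$$A\cap D(s,B_1)=\{s\}.$$
Nevertheless, the points
$$x_n=s+\tfrac1n(b_n-s)=\big(e_n,-2+\tfrac3n\big)\in D(s,B)$$
satisfy $x_n-y_n\to0$ and $\|x_n-s\|\ge1$.

So a drop point for the enlarged set need not be a strong drop point for $B$. In fact $D(s,B_1)$ contains no strong drop point of $A$. Thus, for unbounded $B$, the set $D(s,B)+W$ in Theorem 1.2(b) cannot be replaced by $D(s,B+W)$.
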